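# On Instance-wise Bounds for Exact Ranking from Noisy Comparisons without Strong Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies active exact ranking from noisy pairwise comparisons when the only structural assumption is that a true ranking exists. In this setting, the known upper bounds either diverge when one pair is nearly tied or exceed the known lower bound by a factor of $n$. We bound the cost by how densely the informative opponents of each item occur just above it, measured by a weighted Schnirelmann density. There are three results. (i) An algorithm with no prior knowledge ranks *every* instance with $\tilde O(\Delta^{-2}\sum_v 1/\sigma_v)$ comparisons, where $\sigma_v$ is the density of item $v$ and $\Delta$ is the smallest adjacent gap. (ii) Up to logarithmic factors, this is minimax optimal for every profile of densities. It is also optimal when gaps are bounded below by any function of rank distance that is largest at distance one. (iii) For arbitrary unequal adjacent gaps, constant density can replace strong stochastic transitivity: an efficient algorithm then meets the lower bound of Ren, Liu and Shroff up to logarithmic factors.

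## 1 Introduction

### 1.1 Background and motivation

To certify a ranking, it suffices to compare adjacent items. To find it, a learner also needs comparisons between distant items, and some of these may be close to fair coin tosses. The learner is not told which ones. Strong stochastic transitivity (SST) assumes this difficulty away, because under SST a pair is at least as informative as any pair ranked between its members.

Ren, Liu and Shroff [12] studied exact ranking under minimal assumptions. Their lower bound depends on the gaps of adjacent items, while their upper bound depends on the smallest gap of each item. The two agree up to logarithmic factors under SST, and they asked what happens without it. Lou et al. [10] later gave an upper bound that depends only on adjacent gaps but is $n$ times the lower bound.

Consider an instance whose adjacent gaps all equal $\Delta$ and which contains near-ties. These results place its cost anywhere between $n/\Delta^2$ and $n^2/\Delta^2$. We identify a quantity that covers this whole range.

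### 1.2 Models and problem statement

There are $n\ge2$ items. A comparison of $u$ and $v$ is won by $u$ with an unknown probability $p_{u,v}=1-p_{v,u}$.

*Assumptions.* **A1)** Comparison outcomes are independent. **A2)** There is a true ranking in which $u$ is above $v$ exactly when $p_{u,v}>1/2$.

In the analysis, items are named by their true positions, so item $1$ is the best. Algorithms see only arbitrary labels. The *gap* of a pair is $\Delta_{u,v}:=|p_{u,v}-1/2|$. Let $\tilde\Delta_v$ be the smallest gap between $v$ and an adjacent item, and let $\Delta:=\min_v\tilde\Delta_v$.

We write $\wedge$ and $\vee$ for minimum and maximum, and put $\ell:=\lceil\log_2n\rceil+2$. Intervals are sets of integers, and $\log$ is natural. The notation $\tilde O$ hides a polynomial in the logarithms of $n$, $1/\delta$ and the inverse gap parameters in the bound.

**Definition 1 (Density and hardness).** For $v\ge2$ and $\epsilon>0$, let
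$$\sigma_v(\epsilon):=\min_{1\le L<v}\ \frac1L\sum_{u=v-L}^{v-1}\Big(1\wedge\frac{\Delta_{u,v}^2}{\epsilon^2}\Big),\qquad H:=\frac1{\Delta^2}\sum_{v=2}^n\frac1{\sigma_v(\Delta)}.$$

If each gap is either negligible or at least $\epsilon$, then $\sigma_v(\epsilon)$ is the finite Schnirelmann density [14] of the distances at which $v$ has an informative opponent above it. The function $\sigma_v$ is nonincreasing, and $1/n\le\sigma_v(\Delta)\le1$.

**Problem (Exact ranking).** Given $\delta\in(0,1/2)$, choose comparisons adaptively and output the true ranking. An algorithm is *$\delta$-correct* if it succeeds with probability at least $1-\delta$ on every instance.

For a class $\mathcal C$ of instances, $T^*(\mathcal C)$ is the least $T$ such that some algorithm succeeds within $T$ comparisons with probability at least $3/4$ on every member of $\mathcal C$. This algorithm may know $\mathcal C$.

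### 1.3 Main results

First, we give a $\delta$-correct algorithm that uses $\tilde O(H)$ comparisons on every instance (Theorem 7). This is our main result.

Second, we prove matching lower bounds for two families of classes (Theorems 1 and 2). For example, suppose that pairs whose rank distance lies in a set $D\ni1$ have gap at least $\Delta\le1/4$, and that all other gaps are arbitrary. Then the sample complexity is $n/\Delta^2$ divided by the density of $D$. Up to logarithmic factors:

| Informative distances $D$ | Previous upper bound | Sample complexity |
|---|---|---|
| $1,k+1,2k+1,\dots$ ($2\le k\le n$) | $n^2/\Delta^2$ | $nk/\Delta^2$ |
| $1,2,\dots,w$ ($w<n-1$) | $n^2/\Delta^2$ | $n^2/(w\Delta^2)$ |
| perfect squares | $n^2/\Delta^2$ | $n^{3/2}/\Delta^2$ |

Third, we show that $\tilde O(\sum_v\tilde\Delta_v^{-2})$ comparisons suffice if the SST inequality $\Delta_{u,v}\ge\Delta_{v-1,v}$ holds for a constant fraction of the items $u$ in each window $[v-L,v)$ (Theorem 6).

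## 2 Related works

Feige et al. [3] settled noisy sorting when all gaps exceed a known constant. Falahatgar et al. [2] showed that, under weak transitivity alone, even approximate maximum selection can require $\Omega(n^2)$ comparisons.

For exact ranking, Ren et al. [12] proved that a $\delta$-correct algorithm with $\delta<1/12$ needs $\Omega(\sum_v\tilde\Delta_v^{-2}\log(1/\delta))$ expected comparisons on every instance. Their algorithm IIR uses $\tilde O(\sum_v\max_{u\ne v}\Delta_{u,v}^{-2})$ comparisons. Probe-Rank [10] uses $\tilde O(n\sum_v\tilde\Delta_v^{-2})$, and Jin et al. [6] extended that bound to several oracles. For Condorcet winner identification, Saad et al. [13] obtained a search cost that also involves reciprocals of sums of squared gaps. They identify one item, whereas we must share the search among all $n$ positions.

In generalized sorting [5], only the edges of a *known* graph may be compared, and $O(n\log n)$ comparisons suffice [1]. Here the informative pairs are hidden and trying a useless pair has a cost, so that bound does not apply.

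We use several earlier ideas. Extracting items from the top, while sampled edges hold back lower items in nested lists, follows the algorithm of Kuszmaul and Narayanan [8] for known random graphs. Our random levels are those of skip lists [11]. Our weight update combines mistake-driven doubling [9] with a fixed-share step [4]. The outer loop follows the repeated attempts of [12].

## 3 Lower bound analysis

### 3.1 Lower bound for every density profile

The first theorem shows that no bound in terms of $\Delta$ and the list of densities can improve on $H$ by more than a logarithmic factor. All full proofs are in the supplementary material.

**Theorem 1 (Density profiles).** *Let $\Delta\in(0,1/4]$ and $n\ge\kappa_1\ge\dots\ge\kappa_{n-1}\ge6$. Let $\mathcal D$ consist of the instances with smallest adjacent gap $\Delta$ in which, for each $j$, the $j$-th largest of the numbers $1/\sigma_v(\Delta)$ is at most $\kappa_j$. Then*
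$$T^*(\mathcal D)=\Omega\Big(\frac{\sum_j\kappa_j}{\Delta^2\log n}\Big).$$

### 3.2 Lower bound for distance-based models

Let $f:\{1,\dots,n-1\}\to[0,1/4]$ with $f(1)>0$. Let $\mathcal C_f$ consist of the instances with $\Delta_{u,v}\ge f(v-u)$ for all $u<v$. Put $\Phi(L):=\sum_{d\le L}f(d)^2$.

**Theorem 2 (Distance profiles).** *For every such $f$, $T^*(\mathcal C_f)=\Omega\big(n\max_{L<n}L/\Phi(L)\big)$.*

*Proof sketch of Theorems 1 and 2.* The usual change of measure [7] charges an algorithm for sampling pairs that are informative in the true instance. This captures verification but not search. The next lemma charges it for pairs that are informative in the *other* instance. We apply the lemma to a random instance and a random local rearrangement of it.

**Lemma 3 (Crossed change of measure).** *Let $P$ and $P'$ have different true rankings. Suppose they agree outside a set $E$ of pairs, on which their gaps $\Delta_e$ and $\Delta'_e$ are at most $1/4$. Let an algorithm with a finite budget succeed on each with probability at least $3/4$. Let $n_e$ count its comparisons of $e$, and put $X=\sum_{e\in E}n_e\Delta_e^2$ and $X'=\sum_{e\in E}n_e(\Delta'_e)^2$. Then*
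$$\mathbb E_PX'+\mathbb E_{P'}X\ge1/3200.$$

## 4 Algorithms and upper bounds

### 4.1 Probes and attempts

We first turn noisy comparisons into queries to a hidden graph. The precision of each query is random, so that small gaps contribute in proportion to their squares.

**Subroutine 1: Probe$(u,v,\epsilon)$**, with error parameter $\rho$.

1. If the current attempt has already probed this pair at precision $\epsilon$, repeat the answer.
2. Otherwise draw $\xi$ uniformly from $(0,1)$ and set $\eta=\epsilon\sqrt{\xi\vee n^{-1}}$. Compare $u$ and $v$ exactly $\lceil2\eta^{-2}\log(2/\rho)\rceil$ times.
3. If one item wins at least a fraction $(1+\eta)/2$ of these comparisons, declare it the winner. Otherwise return *unsure*.

A probe *fails* if the winning frequency deviates from its mean by at least $\eta/2$. An *ideal* probe behaves in the same way, except that it declares the true winner whenever it fails. We may imagine all answers drawn in advance. Let $G_\epsilon$ be the graph of pairs on which the ideal probe declares a winner. The *price* of a probe is $\epsilon^{-2}$.

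**Lemma 4 (Theoretical performance of Probe).** *A new probe fails with probability at most $\rho$ and uses $O(\epsilon^{-2}\ell\log(2/\rho))$ comparisons in expectation. Ideal probes never declare a wrong winner. The edges of $G_\epsilon$ are independent and include all pairs with gap at least $\epsilon$. If $\epsilon\le\Delta_{v-1,v}$ and $1\le t<v$, the expected number of neighbors of $v$ in $[t,v)$ is at least $(v-t)\sigma_v(\epsilon)/2$.*

An *attempt* outputs items from best to worst. We use the following terms.

- An item is *active* until it is output.
- A *blocker* of $v$ is an active item that has been declared the winner against $v$.
- A *source* is an active item with no blocker.

An attempt proceeds in rounds. Before each round, as long as there is exactly one source, that source is output. With ideal probes the best active item is always a source, so every output is correct.

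Each attempt also has a ratio $\Lambda\ge2$. Let $J\ge0$ be the least integer with $\Lambda^{J+1}\ge n$, so that $J+2\le\ell$. At the start, each item receives an independent *level* in $\{0,\dots,J\}$, which is at least $j$ with probability $\Lambda^{-j}$. Let $S_j$ be the set of items of level at least $j$. Thus $S_{J+1}=\emptyset$, and $S_{-1}=S_0$ contains all items.

**Algorithm 1: Iterated-Attempt-Ranking, IAR$(\mathcal A,\delta)$.** Let $r=\lceil\log_2(2/\delta)\rceil$. In stage $k=1,2,\dots$, do the following.

1. For each $\epsilon\in\{2^{-1},\dots,2^{-k}\}$, run $r$ independent attempts $\mathcal A(\epsilon)$ with $\rho=\delta2^{-k-1}/(rk^2n^2)$.
2. Abort each attempt after $2^k$ rounds or $2^k$ comparisons, whichever comes first.
3. As soon as an attempt has output all items, return its ranking.

The attempt $\mathcal A(\epsilon)$ may use only precisions in $\{1/2,1/4,\dots,\epsilon\}$.

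**Lemma 5 (Theoretical performance of IAR).** *Suppose that the following holds for some $\epsilon\in\{2^{-1},2^{-2},\dots\}$ and every $\rho$. With ideal probes, $\mathcal A(\epsilon)$ finishes within $R$ rounds with probability at least $3/4$, and each round has conditional expected price at most $Q$. Suppose $Q\ge1$ and $RQ\ge1/\epsilon$. Then, with probability at least $1-\delta$, IAR returns the true ranking within $RQ\operatorname{polylog}(RQn/\delta)$ rounds and comparisons.*

### 4.2 Unequal adjacent gaps

Our first attempt uses $\Lambda=2$. For $0\le i\le j\le J+1$, let $F_{i,j}$ be the list of active items of $S_i$ that have no blocker in $S_j$ at the start of the round.

**Subroutine 2: one round of the Level-Attempt, LA$(\epsilon)$.**

1. Draw one item uniformly from each nonempty list.
2. For each drawn item $v$, each nonempty list $F$ and each $\epsilon'\in\{1/2,1/4,\dots,\epsilon\}$, toss a coin with success probability $(\epsilon')^2/|F|$. On success, probe $v$ against all other items of $F$ at precision $\epsilon'$.

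**Theorem 6 (Theoretical performance of LA).** *Choose any numbers $0<\epsilon_v\le\Delta_{v-1,v}$, and let $\alpha=\min_{v\ge2}\sigma_v(\epsilon_v)$. With probability at least $1-\delta$, IAR$(\mathrm{LA},\delta)$ returns the true ranking after*
$$\tilde O\Big(\alpha^{-2}\sum_{v=2}^n\epsilon_v^{-2}\Big)$$
*comparisons. It knows neither $\alpha$ nor the $\epsilon_v$. Its running time is this bound times a polynomial in $n$.*

**Remark.** (i) Taking $\epsilon_v=\min_{u<v}\Delta_{u,v}$ gives $\alpha=1$ and recovers the bound of IIR up to logarithmic factors. (ii) Taking $\epsilon_v=\Delta_{v-1,v}$ meets the lower bound of [12], up to logarithmic factors, on every instance of constant density.

### 4.3 The optimal dependence on density

LA loses an extra factor $1/\alpha$. An item near the top may have many informative opponents, and hence a blocker of high level. It then appears only in long lists, and items that need it as a blocker are slow to find it.

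Our second attempt *learns* which high-level items are near the top and disregards them as blockers. A blocker found outside a short list serves as a training example. Examples are costly, but few are needed because few items have a high level.

Set $\gamma=256\ell^6$ and $\Lambda=\gamma^2$. A *class* is an integer $a\in[-1,J-1]$, and we put $\theta_a:=\gamma^{-a-2}$. A *size* is a number $m\in\{1,2,4,\dots,M\}$, where $M=2^{\lceil\log_2n\rceil}$.

A *rule* is a pair $h=(j,C)$ with $1\le j\le J+1$ and $C\subseteq S_j$. An active item *passes* $h$ if all its blockers in $S_j$ belong to $C$. The prior weight of $h$ is $\pi_h:=n^{-|C|}/(3\ell)$.

For each class $a$, level $i\in[a+1,J]$ and size $m$, a *learner* $(a,i,m)$ keeps its own weights $w_h$, initially $\pi_h$.

**Subroutine 3: one round of the Rule-Learning-Attempt, RLA$(\epsilon)$.**

1. *Build lists.* For each $a<i$, let $B^{a,i}_M$ be the active items of $S_i$. For $m=M,M/2,\dots,1$, call a rule *selective* for learner $(a,i,m)$ if at most $\theta_am/4$ items of $B^{a,i}_m$ pass it. Put $x\in B^{a,i}_m$ into $B^{a,i}_{m/2}$ if either
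   - $x$ passes a selective rule with $C=\emptyset$, or
   - the selective rules that $x$ passes have total weight at least $1$ in this learner.
2. *Draw searchers.* Let $v_{-1}$ be a uniform source. For each class $a\ge0$, choose a class $a'<a$ and a size $m$ uniformly, and let $v_a$ be uniform in $B^{a',a}_m$. If that list is empty, skip class $a$.
3. *Scan.* For each learner $(a,i,m)$, independently with probability $1/m$, probe $v_a$ against all other items of $B^{a,i}_m$ at precision $\epsilon$.
4. *Update.* If this scan finds items of $B^{a,i}_m\setminus B^{a,i}_{m/2}$ that beat $v_a$, choose one such item $x$. Double the learner's weight on each selective rule that $x$ passes. Then replace each of its weights $w_h$ by $(1-\theta_a)w_h+\theta_a\pi_h$.

Lists, passing and selectivity always refer to the start of the round.

**Theorem 7 (Theoretical performance of RLA).** *On every instance, with probability at least $1-\delta$, IAR$(\mathrm{RLA},\delta)$ returns the true ranking after $\tilde O(H)$ comparisons.*

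*Proof sketch.* Suppose a searcher lacks a blocker that it needs. The blocker may lie in an affordable list. If not, there may be a correct selective rule, whose weight then grows. Otherwise, the list is crowded with items that themselves lack blockers of a higher level, and we pass to a higher class. Each such passage loses a factor $\gamma^2$. The losses do not accumulate, because searchers of class $a$ belong to $S_a$, which contains an expected fraction $\gamma^{-2a}$ of the items.

**Corollary 8 (Minimax optimality).** *At constant confidence, IAR with RLA is optimal up to polylogarithmic factors on every class $\mathcal D$ of Theorem 1. It is also optimal in this sense on every $\mathcal C_f$ with $f(1)=\max_df(d)$, where*
$$T^*(\mathcal C_f)=\tilde\Theta\Big(n\max_{L<n}\frac{L}{f(1)^2+\dots+f(L)^2}\Big).$$

**Remark.** (i) $H$ is an upper bound for each instance, but its optimality is over classes. It is not a lower bound for each individual instance. (ii) RLA keeps exponentially many weights, and its logarithmic factor is large. Theorem 7 concerns sample complexity only. (iii) $H$ caps all gaps at $\Delta$, so Theorem 6 or Probe-Rank can be better when adjacent gaps vary widely. Interleaving the algorithms attains the smallest of their bounds.

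## 5 Conclusion

Exact ranking with near-linear cost does not need strong transitivity. It is enough that informative opponents have positive density just above each item. When they are sparse, each item costs the reciprocal of its own density, and this rate is optimal up to logarithmic factors for every density profile. We have not determined whether Theorem 7 holds in polynomial time, or whether the cap at $\Delta$ can be removed from $H$.

# Supplementary material

## A Proofs

### A.1 Proof of Lemma 3

Interrupt the algorithm just before the first comparison that would make $X+X'$ exceed $1/400$. Consider the resulting transcript, including the internal randomness and the pending query.

A comparison outside $E$ contributes nothing to the KL divergence between the two laws of this transcript. A comparison of $e\in E$ contributes at most
$$\frac{(p_e-p'_e)^2}{p'_e(1-p'_e)}\le11\big(\Delta_e^2+(\Delta'_e)^2\big).$$
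By the chain rule, the divergence is at most $11/400$. By Pinsker's inequality, the total variation distance is at most $1/8$.

The event that the algorithm outputs the ranking of $P$ without interruption has probability at most $1/4$ under $P'$, hence at most $3/8$ under $P$. So under $P$ the algorithm is interrupted with probability at least $3/8$.

Let $\mathcal E$ be the event of interruption with $X>1/800$, counting the pending comparison. Define $\mathcal E'$ likewise with $X'$. Every interruption lies in $\mathcal E\cup\mathcal E'$, so
$$\mathbb P_{P'}(\mathcal E)+\mathbb P_P(\mathcal E')\ge3/8-1/8=1/4.$$
Since $X$ and $X'$ never decrease during the uninterrupted run, the lemma follows. ∎

Below, $(P,P',E)$ is random and has the same law as $(P',P,E)$. Given $P$, the run on $P$ is independent of $(P',E)$. Suppose that $\mathbb E[\mathbf 1\{e\in E\}(\Delta'_e)^2\mid P]\le\mu$ for every pair $e$. Averaging Lemma 3 for an algorithm with budget $T$ then gives
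$$2T\mu\ge1/3200.\tag{1}$$

### A.2 Proof of Theorem 1

**Step 1: the instances.** Choose $m$ to maximize $m\kappa_m$, so that $m\kappa_m\ge\sum_j\kappa_j/(1+\log n)$. Put
$$b=2\lfloor\kappa_m/6\rfloor,\qquad q=\lfloor n/(2b)\rfloor,\qquad m'=m\wedge(qb/2).$$
Then $\kappa_m/6\le b\le\kappa_m/3$ and $m'\ge m/8$.

Arrange $qb$ items, called *anchors*, in a fixed order, and divide them into $q$ consecutive blocks of $b$. There is one slot immediately after each anchor. Assign $m'$ further items, called *floaters*, to the blocks, with at most $b/2$ in each. In each block, the floaters occupy distinct uniformly random slots. All remaining items come last, in a fixed order.

A floater has gap $\zeta\in(0,\Delta)$ with each non-adjacent item of its block. All other gaps equal $\Delta$. Call this random instance $P$.

**Step 2: membership in $\mathcal D$.** All adjacent gaps equal $\Delta$, and no two floaters are adjacent. Hence each non-floater has density at least $1/2$.

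A block has at most $3b/2$ items, floaters included. For a floater, a window of length at most $3b$ contains its predecessor. At least half of any longer window lies outside its block. So its density is at least $1/(3b)\ge1/\kappa_m$. There are at most $m$ floaters, and therefore $P\in\mathcal D$.

**Step 3: the rearrangement.** Obtain $P'$ by moving a uniform floater $x$ to a uniform empty slot of its block. Let $E$ consist of the pairs joining $x$ to the other items of that block. This move is symmetric.

Each block has at least $b/2$ empty slots, and each anchor borders at most two slots. So (1) holds with $\mu=4\Delta^2/(m'b)+\zeta^2$. Letting $\zeta\to0$ gives $T=\Omega(m'b/\Delta^2)=\Omega(m\kappa_m/\Delta^2)$. ∎

### A.3 Proof of Theorem 2

We may assume $f>0$, by replacing $f$ with $f\vee\zeta$ and letting $\zeta\to0$. Fix $L<n$, and put $b=L+1$ and $q=\lfloor n/b\rfloor\ge n/(2b)$.

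Form $q$ fixed blocks of $b$ items. Rank the blocks consecutively, with leftover items last, and order each block uniformly at random. A pair in the same block at distance $d$ has gap $f(d)$. All other pairs have gap $1/4$. This defines $P\in\mathcal C_f$.

Obtain $P'$ by swapping a uniform pair of items in a uniform block. Let $E$ consist of the pairs in that block that contain a swapped item.

Fix $P$ and a pair $e=\{x,z\}$ within a block. As $x$ is swapped with each other item of the block, its new distance from $z$ takes each value at most twice. The same holds with $x$ and $z$ exchanged. So (1) holds with
$$\mu=\frac{4\Phi(L)}{q\binom b2}\le\frac{16\Phi(L)}{nL}.$$
Thus $T=\Omega(nL/\Phi(L))$. ∎

### A.4 Proof of Lemma 4

Hoeffding's inequality bounds the failure probability by $\rho$. The cost bound follows from $\mathbb E\eta^{-2}=\epsilon^{-2}(1+\log n)$.

Without a failure, the worse item is never declared the winner, and the better item is declared whenever $\eta\le\Delta_{u,v}$. Different probes use independent randomness.

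Put $q_u=1\wedge(\Delta_{u,v}^2/\epsilon^2)$. The edge $uv$ is present with probability at least $q_u-1/n$, and with probability one if $q_u=1$. Let $D=\sum_{u\in[t,v)}q_u$. Since $q_{v-1}=1$, the expected number of neighbors is at least $1\vee(D-1)\ge D/2$. Finally, $D\ge(v-t)\sigma_v(\epsilon)$. ∎

### A.5 Proof of Lemma 5

Stage $k$ has at most $rk^2n^2$ distinct probes. So with probability at least $1-\delta/2$ no probe ever fails, and the real run coincides with the ideal run. The ideal run never returns a wrong ranking.

The variable $\xi$ of a new probe is independent of the past. Hence, in stage $k$, the first $R$ rounds of $\mathcal A(\epsilon)$ use $O(RQ\ell(k+\log(n/\delta)))$ comparisons in expectation. Take the first $k$ for which $2^k$ is at least $RQ$ and at least four times this bound. Then $2^k\le RQ\operatorname{polylog}(RQn/\delta)$, and stage $k$ tries $\epsilon$.

By Markov's inequality, each of the $r$ attempts with this $\epsilon$ finishes with probability at least $1/2$. They all miss with probability at most $\delta/2$. Stages $1,\dots,k$ use $O(rk2^k)$ rounds and comparisons in total. ∎

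### A.6 Open items

The two remaining theorems share some notation. All probes are now ideal. Each proof specifies sets $N(v)\subseteq[1,v)$ of items that a suitable probe declares to beat $v$. In both proofs, $v-1\in N(v)$ for $v\ge2$. Define
$$z_j(v):=\max\big(N(v)\cap S_j\big),\qquad\max\emptyset:=0.$$
Thus $z_j(v)$ is nonincreasing in $j$, and $z_{J+1}(v)=0$.

At the start of a round the active set is $[t,n]$ for some $t$, and there are at least two sources. We call $v$ *open at level $i$* if

- $z_i(v)\ge t$,
- $z_i(v)$ is not yet a blocker of $v$, and
- $v-t\le2(v-z_{i+1}(v))$.

Once $z_i(v)$ has been declared to beat $v$, the item $v$ is never again open at level $i$.

**Lemma 9.** *Let $t\le p<x$ and $x-t\le2(x-p)$. Suppose that $N(x)\cap S_j\cap[p,x)$ is nonempty and contains no blocker of $x$. Then $x$ is open at some level $i\ge j$. In particular, every source other than $t$ is open at some level.*

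*Proof.* Take the largest $i$ with $z_i(x)\ge p$. Then $i\ge j$, so $z_i(x)$ is not a blocker of $x$. Also $z_{i+1}(x)<p$, which gives the third condition. For a source, take $p=t$ and $j=0$. ∎

### A.7 Proof of Theorem 6

Round each $\epsilon_v$ down to a power of two. This does not decrease $\sigma_v(\epsilon_v)$ and changes $\epsilon_v^{-2}$ by at most a factor of four. Consider LA$(\epsilon)$ with $\epsilon=\min_v\epsilon_v$. Let $N(v)$ be the neighbors of $v$ in $G_{\epsilon_v}$ that lie above $v$. Put $L_j=2^j\lceil16\ell/\alpha\rceil$.

**Step 1: a good event.** Let $\mathcal G$ be the event that

- (a) $v-z_j(v)\le L_j$ for all $v$ and $j$, and
- (b) $|S_i\cap[t,t+L_j)|\le2^{1-i}L_j$ for all $t\in[1,n]$ and $i\le j$.

Condition (a) is trivial if $v\le L_j$, which includes the case $j=J+1$. Otherwise, by Lemma 4, it fails with probability at most $\exp(-2^{-j}\alpha L_j/2)\le e^{-8\ell}$. By the Chernoff bound, each case of (b) fails with probability at most $e^{-5\ell}$. A union bound gives $\mathbb P(\mathcal G)\ge7/8$. Fix graphs and levels for which $\mathcal G$ holds.

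**Step 2: progress in a round.** Call a nonempty list $F_{i,j}$ *crowded* if at least half of its items are open at some level at least $j$. By Lemma 9, the list of sources $F_{0,0}$ is crowded.

By (a) and Lemma 9 with $p=t$, every item of $F_{i,j}$ outside $[t,t+L_j)$ is open at a level at least $j$. So, by (b), a list $F_{i,j}$ that is not crowded has at most $4L_02^{j-i}$ items.

Take a crowded list whose second index $j$ is largest. With probability at least $1/2$, the item $v$ drawn from it is open at some level $i\ge j$. In that case, charge the round to one such pair $(v,i)$.

Let $j^*=j^*(v,i)$ be one more than the highest level of an item in $[v-2L_{i+1},v)$. By openness and (a), this interval contains all active items above $v$. Therefore $j^*>i$ and $z_i(v)\in F_{i,j^*}$. This list is not crowded, since $j^*>j$. So the round finds $z_i(v)$ with probability at least $\epsilon_v^2/(4L_02^{j^*-i})$, after which $(v,i)$ is never charged again.

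**Step 3: counting rounds.** Let $\tau$ be the number of rounds. By Step 2,
$$\mathbb E[\tau\mathbf 1_{\mathcal G}]\le2\sum_{v,i}4L_0\epsilon_v^{-2}\,\mathbb E\,2^{j^*(v,i)-i}.$$
Each item has $\mathbb E\,2^{\text{level}}\le\ell$, so $\mathbb E\,2^{j^*}\le4\ell L_{i+1}$. The right side is therefore at most $64\ell^2L_0^2\sum_v\epsilon_v^{-2}$.

By Markov's inequality and Step 1, Lemma 5 applies with $R=O(\ell^4\alpha^{-2}\sum_v\epsilon_v^{-2})$ and $Q=\ell^4\log_2(1/\epsilon)$. The lists can be computed in polynomial time in each round. ∎

### A.8 Proof of Theorem 7

Let $\epsilon$ be the power of two in $(\Delta/2,\Delta]$. The graph $G_\epsilon$ contains all adjacent pairs. We fix this graph until Step 7. Let $N(v)$ be the neighbors of $v$ above $v$. For $1\le t\le v\le n$, put $d_t(v)=|N(v)\cap[t,v)|$, and define
$$W_t:=\sum_{v=t}^n\frac1{1+d_t(v)},\qquad K_v:=\sum_{t=1}^v\frac1{1+d_t(v)},\qquad W:=\sum_tW_t=\sum_vK_v.$$
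Set $W_t=0$ for $t>n$. We show that RLA$(\epsilon)$ finishes in $O(\ell^{35}W)$ expected rounds.

**Step 1: weights and list sizes.** Fix a learner $(a,i,m)$ and write $\theta=\theta_a$. The priors sum to at most $(J+1)(1+1/n)^n/(3\ell)\le1$.

In an update we have $x\notin B^{a,i}_{m/2}$, so the doubled rules have total weight less than $1$. Since $(1-\theta)(1/\theta+1)+\theta=1/\theta$, the total weight never exceeds $1/\theta$. Also, $w_h\ge\theta\pi_h$ at all times.

At most $\ell\le1/\theta$ rules have $C=\emptyset$. Hence
$$|B^{a,i}_{m/2}|\le(\ell+1/\theta)\,\theta m/4\le m/2.$$
So every list has at most as many items as its size index, and $B^{a,i}_{1/2}=\emptyset$. In particular, a round makes at most $\ell^3$ probes in expectation.

Suppose a stretch of consecutive rounds contains $U$ updates of this learner, of which $g$ double the rule $h=(j,C)$. Then $2^g(1-\theta)^U\theta\pi_h\le1/\theta$. Since $\theta^{-2}=\Lambda^{a+2}\le\Lambda n$, we obtain
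$$g\le2\theta U+O(\ell|C|)\qquad\text{if }C\ne\emptyset.\tag{2}$$

**Step 2: reference rules.** Consider the dyadic intervals $I=((q-1)s,qs]$ that meet $[1,n]$, where $s$ is a size and $q\ge1$. Let $p_I$ minimize $W_p$ over the next interval $(qs,(q+1)s]$. Put $I^+=((q-3)s,(q+5)s]$. Each integer lies in $I^+$ for at most $8\ell$ intervals $I$. For a given size the next intervals are disjoint, so
$$\sum_I|I|\,W_{p_I}\le\ell W.\tag{3}$$

For $0\le i<j\le J+1$, define
$$A_{I,i}:=S_i\cap I^+,\qquad C_{I,j}:=S_j\cap I^+\cap[1,p_I),$$
$$Y_{I,i,j}:=\{x\in S_i:\ x\ge p_I,\ N(x)\cap S_j\cap[p_I,x)=\emptyset\}.$$
The *reference rule* is $h_{I,j}:=(j,C_{I,j})$. These objects depend only on the graph and the levels, and are used only in the analysis.

A fixed set of $d<n$ items misses $S_j$ with probability at most $\Lambda^j/(1+d)$. For $j\le J$ this follows from $(1-\Lambda^{-j})^d\le1/(1+d\Lambda^{-j})$. For $j=J+1$ it follows from $\Lambda^{J+1}\ge n$. Therefore
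$$\mathbb E|Y_{I,i,j}|\le\Lambda^{j-i}W_{p_I},\qquad\mathbb E|C_{I,j}|\le8|I|\Lambda^{-j},\qquad\mathbb E[v-z_{i+1}(v)]\le\Lambda^{i+1}K_v.\tag{4}$$
For the last bound, note that $v-z_{i+1}(v)$ counts the $t\in[1,v]$ for which $N(v)\cap[t,v)$ misses $S_{i+1}$.

The set $Y_{I,i,j}$ depends only on the levels of items $x\ge p_I$. It is therefore independent of every $C_{I,j'}$ and of the levels of the items in $I$.

For an item $v$ and a level $i$, let $I(v,i)$ be the dyadic interval containing $v$ whose length is the least power of two that is at least $v-z_{i+1}(v)$. In a given round, let $O_i$ be the set of items that are open at some level greater than $i$.

**Claim 10.** *Let $v$ be open at level $i$, let $I=I(v,i)$, and let $j>i$. Then every active item above $v$ passes $h_{I,j}$. Moreover, every active item of $S_i$ that passes $h_{I,j}$ lies in $A_{I,i}\cup Y_{I,i,j}\cup O_i$.*

*Proof.* Write $I=((q-1)s,qs]$ and $p=p_I$. Openness gives $t\ge v-2s>(q-3)s$, so $[t,p)\subseteq I^+$. All blockers of an item above $v$ lie in $[t,p)$. This proves the first statement.

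Now let an active $x\in S_i$ pass the rule, and suppose $x\notin A_{I,i}\cup Y_{I,i,j}$. Then $x>(q+5)s$. Hence $x-p>4s>p-t$, and so $x-t\le2(x-p)$. The set $N(x)\cap S_j\cap[p,x)$ is nonempty because $x\notin Y_{I,i,j}$. It contains no blocker of $x$ because $x$ passes. Lemma 9 gives $x\in O_i$. ∎

**Step 3: progress in a round.** Call a class $a\ge0$ *rich* if some list $B^{a',a}_m$ contains more than $\theta_{a'}m/8$ items of $O_a$. Declare class $-1$ always rich. For a rich class $a$, conditionally on the past,
$$\mathbb P(v_a\in O_a)\ge\beta_a:=\frac{\gamma\theta_a}{8\ell^2}.$$
For $a\ge0$, this holds because the list in question is chosen with probability at least $\ell^{-2}$, has at most $m$ items, and satisfies $\theta_{a'}\ge\gamma\theta_a$. For $a=-1$, the probability is at least $1/2$ by Lemma 9.

Let $a$ be the largest rich class. Call the round *$a$-productive* if $v_a\in O_a$. In such a round, make the following choices, none of which depends on the scanning coins.

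- Put $v=v_a$. Note that $v\in S_a$.
- Let $i$ be the least level greater than $a$ at which $v$ is open.
- Put $u=z_i(v)$ and $I=I(v,i)$.
- Let $m$ be the size with $u\in B^{a,i}_m\setminus B^{a,i}_{m/2}$. It exists because $u$ is an active item of $S_i$.

Either $i$ is a class that is not rich, or $i=J$ and $O_i$ is empty. In both cases,
$$|B^{a,i}_m\cap O_i|\le\theta_am/8.\tag{5}$$

Say that the round has *type 1* if $\theta_am<16(|A_{I,i}|+|Y_{I,i,i+1}|)$, and *type 2* otherwise.

In a round of type 2, let $j$ be the largest index in $[i+1,J+1]$ with $|Y_{I,i,j}|\le\theta_am/16$. By Claim 10 and (5), the number of items of $B^{a,i}_m$ that pass $h_{I,j}$ is at most
$$\theta_am\Big(\frac1{16}+\frac1{16}+\frac18\Big)=\frac{\theta_am}4.$$
So $h_{I,j}$ is selective. The item $u$ passes it but is not in $B^{a,i}_{m/2}$. It follows that $C_{I,j}\ne\emptyset$, and hence $j\le J$. By the maximality of $j$,
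$$m<16|Y_{I,i,j+1}|/\theta_a.\tag{6}$$

If learner $(a,i,m)$ scans in this round, it finds $u$ and therefore makes an update. Whichever item $x$ it uses is active and above $v$. By Claim 10, the update doubles $h_{I,j}$.

Let $\tau$ be the number of rounds, truncated at an arbitrary finite horizon. Among these rounds, let $Z_a^1$ and $Z_a^2$ count the $a$-productive rounds of types 1 and 2. Then
$$\mathbb E\tau\le\sum_a\beta_a^{-1}\,\mathbb E[Z_a^1+Z_a^2].\tag{7}$$

**Step 4: rounds of type 1.** Fix the levels, and fix $a$, $v$ and $i$. Each type 1 round with these indices finds $z_i(v)$ with probability at least $1/m$. After that, no such round occurs again. Using the definition of type 1 and averaging over the levels,
$$\mathbb EZ_a^1\le\frac{16}{\theta_a}\sum_{i>a}\mathbb E\sum_{v\in S_a}\big(|A_{I(v,i),i}|+|Y_{I(v,i),i,i+1}|\big).$$

For the first summand, condition on $z_{i+1}(v)$ and on the level of $v$, which are independent. Every item other than $v$ and $z_{i+1}(v)$ is then either unconditioned or conditioned to lie outside $S_{i+1}$. So it belongs to $S_i$ with probability at most $\Lambda^{-i}$. Also $|I(v,i)^+|\le16(v-z_{i+1}(v))$. By (4) and $K_v\ge1$,
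$$\mathbb E\sum_{v\in S_a}|A_{I(v,i),i}|\le\Lambda^{-a}\sum_v(2+16\Lambda K_v)\le18\Lambda^{1-a}W.$$

For the second summand, sum over all dyadic intervals containing $v$. Independence, (4) and (3) give
$$\mathbb E\sum_{v\in S_a}|Y_{I(v,i),i,i+1}|\le\sum_I|I|\Lambda^{-a}\cdot\Lambda W_{p_I}\le\ell\Lambda^{1-a}W.$$
Thus
$$\mathbb EZ_a^1=O(\ell^2\Lambda^{1-a}W/\theta_a).\tag{8}$$

**Step 5: rounds of type 2.** Fix the levels and a learner $(a,i,m)$. Let $g$ count the type 2 rounds with these indices in which this learner scans. The expected number of all type 2 rounds with these indices is $m\,\mathbb Eg$.

Group the rounds counted by $g$ according to their interval $I$. Within a group the index $j$ is the same, because it is determined by the levels, the learner and $I$. Every round of the group doubles $h_{I,j}$. All of them occur while $t\in I^+$, which is a stretch of consecutive rounds.

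Apply (2) to each nonempty group. Each update lies in at most $8\ell$ of the stretches. If $U$ is the total number of updates of this learner, then (6) gives
$$g\le16\theta_a\ell U+O(\ell)\sum_I\sum_{j=i+1}^J|C_{I,j}|\,\mathbf 1\{m<16|Y_{I,i,j+1}|/\theta_a\}.$$

An update requires a scan, so $\mathbb EU\le\mathbb E\tau/m$. The powers of two below a number sum to at most twice that number. Multiplying by $m$, summing over $i$ and $m$, and averaging over the levels, we get
$$\mathbb EZ_a^2\le16\theta_a\ell^3\,\mathbb E\tau+O\Big(\frac\ell{\theta_a}\Big)\sum_{i>a}\sum_{j=i+1}^J\sum_I\mathbb E\big[|C_{I,j}|\,|Y_{I,i,j+1}|\big].$$
By independence and (4), the last expectation is at most $8|I|\Lambda^{1-i}W_{p_I}\le8|I|\Lambda^{-a}W_{p_I}$. Then (3) yields
$$\mathbb EZ_a^2\le16\theta_a\ell^3\,\mathbb E\tau+O(\ell^4\Lambda^{-a}W/\theta_a).\tag{9}$$

**Step 6: summing over classes.** Since $\Lambda=\gamma^2$, the quantity $\Lambda^{-a}/(\beta_a\theta_a)=8\ell^2\gamma^3$ does not depend on $a$. There are at most $\ell$ classes. Substituting (8) and (9) into (7) gives
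$$\mathbb E\tau\le\frac{128\ell^6}{\gamma}\,\mathbb E\tau+O(\ell^5\gamma^5W)=\frac12\,\mathbb E\tau+O(\ell^{35}W).$$
As $\tau$ is bounded, $\mathbb E\tau=O(\ell^{35}W)$. Monotone convergence removes the horizon.

**Step 7: averaging over the graph.** If $d$ is a sum of independent Bernoulli variables with $\mathbb Ed=\mu>0$, then
$$\mathbb E\frac1{1+d}=\int_0^1\mathbb E\,y^d\,dy\le\int_0^1e^{-\mu(1-y)}\,dy\le\frac1\mu.$$
By Lemma 4 and $\sigma_v(\epsilon)\ge\sigma_v(\Delta)$,
$$\mathbb EW\le n+\sum_{v\ge2}\sum_{L<v}\frac2{L\,\sigma_v(\Delta)}=O(\ell\Delta^2H).$$
By Markov's inequality, Lemma 5 applies with $R=O(\ell^{36}\Delta^2H)$ and $Q=\ell^3\epsilon^{-2}\le4\ell^3\Delta^{-2}$. This proves the theorem. ∎

### A.9 Proof of Corollary 8

On $\mathcal D$ we have $H\le\Delta^{-2}\sum_j\kappa_j$, so Theorem 7 matches Theorem 1.

On $\mathcal C_f$ with $f(1)=\max_df(d)$, we have $\Delta\ge f(1)$. Hence $\Delta_{u,v}\wedge\Delta\ge f(v-u)$ for all $u<v$. It follows that $\Delta^2\sigma_v(\Delta)\ge\min_{L<n}\Phi(L)/L$, and so $H\le n\max_{L<n}L/\Phi(L)$. Theorem 7 then matches Theorem 2. ∎
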